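\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}{\mathcal}
\newcommand{\Umin}{U^{\min}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ac}{{\alpha^c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Minimal Subspaces in Sobolev Spaces]{When Does a Sobolev Function Lie
in the Tensor Product of Its Minimal Subspaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank methods that assemble a function from its minimal subspaces can
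converge only if the function lies in the closed tensor product of these
subspaces. Ali and Nouy conjectured that this fails for some functions in
$H^1$. We disprove the conjecture. We then decide the question for every
Sobolev space on a cube defined by a finite, downward closed set of partial
derivatives in $L^p$, $1\le p<\infty$, and every splitting of the variables
into two groups. The property holds for all functions if and only if $p=2$
and the Newton polyhedron of the space satisfies an explicit condition.
This also settles all binary dimension trees.

In particular, the property fails in Hilbert spaces such as
$H^3\cap H^2_{\mathrm{mix}}$ on the square. There we construct a function for
which no singular value decomposition converges, whatever ambient Hilbert
tensor norm is used. For $W^{k,p}$ with $1<p<\infty$ and any number of groups,
we find the exact additional smoothness that restores the property. It is
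$m|1/2-1/p|$ derivatives in the Bessel potential scale, where $m$ is the size
of the second largest group.
\end{abstract}

\maketitle

\section{Introduction}

Every element $u$ of the Hilbert tensor product of two Hilbert spaces has a
\emph{singular value decomposition (SVD)}
\begin{equation}\label{eq:svd}
u=\sum_{i}\sigma_i\,\psi_i\otimes\phi_i,\qquad \sigma_i>0 .
\end{equation}
Each singular function is a slice of $u$, that is, it results from applying a
linear functional in the other variable. Hence $u$ is a limit of sums of
products of its own slices. The higher-order SVD, the hierarchical formats and
cross approximation all rely on this principle. We ask in which Sobolev spaces
it remains valid.

Let $\Omega=(0,1)^d$, $d\ge2$, $D=\{1,\dots,d\}$ and $1\le p<\infty$. An
\emph{index set} is a finite, nonempty, downward closed set
$\mc N\subset\N_0^d$. It defines the real Sobolev space $W$ with the norm
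\[
\|u\|_W^p=\sum_{n\in\mc N}\|\partial^n u\|_{L^p(\Omega)}^p .
\]
This covers isotropic, anisotropic and mixed smoothness, as well as
intersections of such spaces. For $\alpha\subset D$ we put
$\Omega_\alpha=(0,1)^\alpha$, and we let $W_\alpha$ be the space on
$\Omega_\alpha$ defined by the coordinate projection $\mc N_\alpha$ of $\mc N$.
The \emph{slices} of $u\in W$ are the functions
\[
\int_{\Omega_\ac}u(\cdot,y)\varphi(y)\,dy\in W_\alpha,\qquad
\varphi\in L^{p'}(\Omega_\ac),\quad \tfrac1p+\tfrac1{p'}=1 .
\]
Their closure in $W_\alpha$ is the \emph{minimal subspace} $\Umin_\alpha(u)$.
For $W=H^1$ and $\alpha=\{j\}$ this is the space used in \cite{AN1,AN2}. Given
a partition $\{\alpha_1,\dots,\alpha_M\}$ of $D$ with $M\ge2$, the question is
whether
\begin{equation}\label{eq:prop}
u\in\overline{\Umin_{\alpha_1}(u)\otimes_a\cdots\otimes_a
\Umin_{\alpha_M}(u)}^{\,\|\cdot\|_W},
\end{equation}
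where $\otimes_a$ is the algebraic tensor product.

Minimal subspaces of topological tensors were studied by Falc\'o and Hackbusch
\cite{FH}. Property \eqref{eq:prop} is known for canonical Hilbert tensor
norms, and for uniform crossnorms if the minimal subspaces are complemented
\cite[Chapter 6]{HB}. Most Sobolev norms are not crossnorms. Ali and Nouy\cite[Proposition 3.7]{AN1} proved \eqref{eq:prop} in $H^1$, assuming that the
$H^1$-orthogonal projections onto the minimal subspaces are bounded in $L^2$.
They conjectured that it fails without such an assumption, see
\cite[Remark 3.6]{AN1} and \cite[Section 5]{AN2}. In \cite{AN2} they also
compared SVDs in several ambient norms and asked what happens for hierarchical
formats.

The answer depends on the \emph{Newton polyhedron}
$P=\operatorname{conv}\mc N-[0,\infty)^d$. We write $P_\alpha$ for its
projection to $\R^\alpha$. Points are written $(a,b)$ with $a\in\R^\alpha$ and
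$b\in\R^\ac$. Consider the condition
\begin{equation}\tag{K}\label{eq:K}
\text{every vertex $(a,b)$ of $P$ satisfies}\quad
P_\alpha\times\{b\}\subset P\quad\text{or}\quad\{a\}\times P_\ac\subset P .
\end{equation}

\begin{theorem}\label{thm:class}
Let $1\le p<\infty$ and $\emptyset\ne\alpha\subsetneq D$. Every $u\in W$
satisfies \eqref{eq:prop} for the partition $\{\alpha,\ac\}$ if and only if
$p=2$ and \eqref{eq:K} holds.
\end{theorem}

In two variables we can rule out every variant of the SVD at once. Let $A$ and
$B$ be Hilbert spaces that embed continuously into the distributions on
$\Omega_\alpha$ and $\Omega_\ac$. If $u$ belongs to the Hilbert tensor product
$A\otimes B$, we call its expansion \eqref{eq:svd} in that space an
\emph{ambient SVD}. The $L^2$-, $H^{(1,0)}$-, $H^{(0,1)}$- and
$H^1_{\mathrm{mix}}$-SVDs of \cite{AN2} are examples.

\begin{theorem}\label{thm:svd}
Let $d=2$ and $1<p<\infty$. If $p=2$ and $P$ has at most two vertices, there
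are $A$ and $B$ such that the SVD in $A\otimes B$ of every $u\in W$ converges
in $W$. In all other cases there is a $u\in W$ that is not the limit in $W$ of
any sequence of truncations of ambient SVDs of $u$.
\end{theorem}

For isotropic spaces we treat arbitrary partitions and determine how much
smoothness is missing. Here $H^{s,p}(\Omega)$ is the Bessel potential space.

\begin{theorem}\label{thm:sharp}
Let $1<p<\infty$, $k\in\N_0$, $s\ge k$ and $W=W^{k,p}(\Omega)$. Order the
partition so that $\#\alpha_1\le\dots\le\#\alpha_M$, and put
$m=\#\alpha_{M-1}$. Every $u\in H^{s,p}(\Omega)$ satisfies \eqref{eq:prop} if
and only if
\[
s\ge k+m\left|\frac12-\frac1p\right| .
\]
\end{theorem}

The case $p=2$, $s=k=1$ disproves the conjecture of Ali and Nouy. For the
Tucker format we have $m=1$, so the threshold does not depend on $d$. For a
balanced matricization and $p\neq2$ it grows linearly in $d$.

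The positive statements are the easier half. For $H^1$ they are close to the
regularity results for SVD truncations in \cite{U,HB2,AN1}. Our Hilbert space
counterexample adapts a familiar fact about infinite networks: a flow between
two ends need not be a limit of finite cycles \cite[Chapter 9]{LP}.

For $d=2$ and the uniform norm, \eqref{eq:prop} is Mazur's Problem 153 in the
Scottish Book \cite{SB}. Grothendieck \cite{G} showed that it is equivalent to
the approximation problem, which Enflo \cite{E} solved in the negative.
Subspaces of $\ell^p$ without the approximation property were constructed by
Davie \cite{D} for $p>2$ and by Szankowski \cite{Sz} for $p<2$. The bare
failure of \eqref{eq:prop} in $L^p$ can be deduced from these results, and we
do not claim it as new. The exponent $|1/2-1/p|$ also occurs in the trace
formula of \cite{RL}. We borrow Enflo's telescoping traces, and for $p>2$ our
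matrices are an explicit variant of Davie's. For $p<2$ we use a different
construction, which reaches the sharp exponent.

Section \ref{sec:pos} proves the positive statements. Section \ref{sec:mix}
gives the counterexamples for spaces that violate \eqref{eq:K}, and Section
\ref{sec:lp} those for $p\ne2$. Section \ref{sec:tree} turns to hierarchical
formats, and Section \ref{sec:concl} lists what remains open. We write
$\lesssim$ and $\sim$ for inequality and equivalence up to constants that do
not depend on the running indices. Throughout, $\theta=|1/2-1/p|$.

\section{Convergent Expansions}\label{sec:pos}

\subsection{SVD in Intersection Spaces}
In this subsection $p=2$. Recall that a product of two index sets defines the
Hilbert tensor product of the two corresponding spaces.

\begin{lemma}\label{lem:newton}
For $p=2$, index sets with the same Newton polyhedron define the same space,
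with equivalent norms.
\end{lemma}
\begin{proof}
Let $\mc E$ be an extension operator from $(0,1)$ to $\R$ that is bounded in
$H^j$ for all orders $j\ge0$ that occur. Then $\mc E^{\otimes d}$ maps $W$
boundedly into $\bigotimes_jH^{n_j}(\R)$ for every $n\in\mc N$. For $n'\in P$
and $\xi\in\R^d$,
\[
\prod_j(1+\xi_j^2)^{n'_j}\le\max_{n\in\mc N}\prod_j(1+\xi_j^2)^{n_j},
\]
because the logarithm of the left side is linear and non-decreasing in $n'$.
By Plancherel's theorem, $\|\partial^{n'}u\|_{L^2}\lesssim\|u\|_W$ for all
$n'\in P\cap\N_0^d$.
\end{proof}

The sets
\[
\mc N_A=\{a\in\mc N_\alpha:\{a\}\times P_\ac\subset P\},\qquad
\mc N_B=\{b\in\mc N_\ac:P_\alpha\times\{b\}\subset P\}
\]
are downward closed and contain $0$. Let $A\supset W_\alpha$ and
$B\supset W_\ac$ be the spaces they define. Condition \eqref{eq:K} says that
$W$ is an intersection of the same type as $H^1=H^{(1,0)}\cap H^{(0,1)}$.

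\begin{proposition}\label{prop:pos}
Let $p=2$ and assume \eqref{eq:K}. Then
$W=(W_\alpha\otimes B)\cap(A\otimes W_\ac)$. For every $u\in W$ the SVD in
$A\otimes B$ converges in $W$, and $\psi_i\in\Umin_\alpha(u)$,
$\phi_i\in\Umin_\ac(u)$.
\end{proposition}
\begin{proof}
The index set $(\mc N_\alpha\times\mc N_B)\cup(\mc N_A\times\mc N_\ac)$ is
contained in $P$, and by \eqref{eq:K} it contains all vertices of $P$. So the
first claim follows from Lemma \ref{lem:newton}.

Let $Q_r$ be the $B$-orthogonal projection onto the span of
$\phi_1,\dots,\phi_r$. The truncated SVD is $u_r=(\id\otimes Q_r)u$. Since the
$Q_r$ converge strongly, $u_r$ converges in $W_\alpha\otimes B$. The limit is
$u$, because this is the limit in $A\otimes B$. By symmetry $u_r\to u$ in
$A\otimes W_\ac$, and hence in $W$.

The map $\ell\mapsto(\id\otimes\ell)u$ is continuous from $B^*$ to $W_\alpha$.
It sends $\ip{\cdot}{\phi_i}_B$ to $\sigma_i\psi_i$. As $L^2(\Omega_\ac)$ is
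dense in $B^*$, we get $\psi_i\in\Umin_\alpha(u)$. The same argument applies to
$\phi_i$.
\end{proof}

\subsection{Projections in Minimal Subspaces}
An $H^1$-orthogonal projection need not be bounded in $L^2$
\cite[Example 2.3]{AN2}. However, we only need projections that are stable on
the minimal subspace itself. For two norms these always exist.

\begin{lemma}\label{lem:two}
Let $X_1\hookrightarrow X_0$ be separable Hilbert spaces. Let $U\subset X_1$ be
a closed subspace and $U_0$ its closure in $X_0$. There are $X_0$-orthogonal
projections $S_r$ with finite-dimensional range in $U$ such that
\begin{align*}
&\|S_rf-f\|_{X_0}\to0\quad\text{for }f\in U_0,\\
&\|S_rf-f\|_{X_1}\to0\quad\text{and}\quad
\|S_rf\|_{X_1}\le2\|f\|_{X_1}\quad\text{for }f\in U .
\end{align*}
\end{lemma}
\begin{proof}
We may assume $\|\cdot\|_{X_0}\le\|\cdot\|_{X_1}$. Define an operator $G$ on
$U$ by $\ip{Gf}{g}_{X_1}=\ip fg_{X_0}$. It is injective and $0\le G\le\id$.
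Thus $U$ is the sum of the spectral subspaces $U^j$ of $G$ for the intervals
$(4^{-j-1},4^{-j}]$, $j\ge0$. These are mutually orthogonal in both inner
products, and $2^j\|f\|_{X_0}\le\|f\|_{X_1}\le2^{j+1}\|f\|_{X_0}$ on $U^j$.

Choose an $X_0$-orthonormal basis of each $U^j$ and enumerate the union as
$e_1,e_2,\dots$. Let $S_r$ project onto the span of $e_1,\dots,e_r$. Then $S_r$
maps each $U^j$ into itself, which gives the norm bound. Both limits follow,
since the $e_i$ span a dense subspace of $U$ and of $U_0$.
\end{proof}

For $1<p<\infty$ we use three standard facts on cubes \cite{St,T}. The first
two follow by extension to $\R^d$ and the Marcinkiewicz multiplier theorem. The
third combines the Sobolev embedding with the boundedness of the domain. We
denote the variable in $\Omega_\ac$ by $y$.
\begin{itemize}
\item[(F1)] If $u\in H^{s,p}(\Omega)$ and $|b|\le s$, then
$\partial_y^bu\in L^p(\Omega_\ac;H^{s-|b|,p}(\Omega_\alpha))$.
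\item[(F2)] The norm of $W^{k,p}(\Omega)$ is equivalent to
$\|u\|_{L^p}+\sum_j\|\partial_j^ku\|_{L^p}$.
\item[(F3)] Let $\#\alpha\le m$. Put $\rho=m\theta$ if $p\ge2$ and $\rho=0$ if
$p<2$. Then for all $j\in\N_0$,
\[
H^{j+m\theta,p}(\Omega_\alpha)\hookrightarrow H^{j+\rho}(\Omega_\alpha)
\hookrightarrow W^{j,p}(\Omega_\alpha).
\]
\end{itemize}

\begin{proposition}\label{prop:suff}
In the setting of Theorem \ref{thm:sharp}, let $s\ge k+m\theta$. Then every
$u\in H^{s,p}(\Omega)$ satisfies \eqref{eq:prop}.
\end{proposition}
\begin{proof}
Put $\alpha=\alpha_1$, $X_1=H^{k+\rho}(\Omega_\alpha)$ and
$X_0=H^\rho(\Omega_\alpha)$. Consider the norm
\[
\|v\|_Z=\|v\|_{L^p(\Omega_\ac;X_1)}
+\sum_{|b|\le k}\|\partial_y^bv\|_{L^p(\Omega_\ac;X_0)} .
\]
By (F1) and (F3) we have $\|u\|_Z<\infty$. By (F2) and (F3) we have
$\|v\|_W\lesssim\|v\|_Z$.

Let $U\subset\Umin_\alpha(u)$ be the closure in $X_1$ of the slices of $u$. If
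$z\in X_1$ is orthogonal to $U$, then $\ip{u(\cdot,y)}{z}_{X_1}$ integrates to
zero against every $\varphi\in L^{p'}$. By separability, $u(\cdot,y)\in U$ for
almost all $y$. Consequently $\partial_y^bu(\cdot,y)\in U_0$ for almost all
$y$. The projections of Lemma \ref{lem:two} commute with $\partial_y^b$, so
dominated convergence gives
\[
\Big\|u-\sum_{i\le r}e_i\otimes u_i\Big\|_Z\to0,\qquad
u_i(y)=\ip{u(\cdot,y)}{e_i}_{X_0}.
\]

Test functions are dense in $X_0^*$. Hence each $u_i$ is a limit in
$W^{k,p}(\Omega_\ac)$ of slices $\tilde u=\int u(x,\cdot)\chi(x)\,dx$ with
$\chi\in C_c^\infty(\Omega_\alpha)$. This proves the claim for $M=2$. For
$M>2$, note that $\tilde u\in H^{s,p}(\Omega_\ac)$ by (F1), and that slices of
$\tilde u$ are slices of $u$. We conclude by induction, applied to $\tilde u$
and the partition $\{\alpha_2,\dots,\alpha_M\}$.
\end{proof}

For $p=2$ and $s=k=1$ we have $X_1=H^1$, $X_0=L^2$ and $Z=H^1(\Omega)$, and
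(F1)--(F3) are not needed. So \eqref{eq:prop} holds in $H^1$ on every product
of open sets.

\section{Counterexamples for Mixed Smoothness}\label{sec:mix}

\subsection{Separating Functionals}
A \emph{bump system} on $\Omega_\alpha$ is a countable family of nonzero
functions in $C_c^\infty(\Omega_\alpha)$ whose supports are pairwise disjoint
and locally finite in $\Omega_\alpha$. Let $(f_i)$ and $(g_j)$ be bump systems
on $\Omega_\alpha$ and $\Omega_\ac$, and put
$\omega_{ij}=\|f_i\otimes g_j\|_W$. Every sum $v=\sum v_{ij}f_i\otimes g_j$ is
smooth in the open cube, and
\[
\|v\|_W=\|(\omega_{ij}v_{ij})\|_{\ell^p}.
\]
The sums of finite norm form a closed subspace $W_0$ of $W$.

\begin{lemma}\label{lem:sep}
Let $(u_{ij})$ and $(w_{ij})$ be matrices, the first with finitely many nonzero
entries in each row and column. Assume that
\begin{itemize}
\item[(i)] $(\omega_{ij}u_{ij})\in\ell^p$ and
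$(w_{ij}/\omega_{ij})\in\ell^{p'}$,
\item[(ii)] $\sum w_{ij}\xi_i\eta_j=0$ for every column $\xi$ and every row
$\eta$ of $(u_{ij})$,
\item[(iii)] $\sum w_{ij}u_{ij}\ne0$.
\end{itemize}
Then $u=\sum u_{ij}f_i\otimes g_j$ violates \eqref{eq:prop} for
$\{\alpha,\ac\}$.
\end{lemma}
\begin{proof}
By (i), the functional $L(v)=\sum w_{ij}v_{ij}$ is continuous on $W_0$. Put
$F_j=\sum_iu_{ij}f_i$ and $G_i=\sum_ju_{ij}g_j$. The series
$u=\sum_jF_j\otimes g_j$ converges in $W$, so $\Umin_\alpha(u)$ lies in the
closed span of the $F_j$. Likewise, $\Umin_\ac(u)$ lies in the closed span of
the $G_i$. By (ii), $L$ vanishes on the closure in \eqref{eq:prop}. By (iii),
$L(u)\ne0$.
\end{proof}

To handle all ambient SVDs we enlarge the minimal subspaces. Let
$\widehat U_\alpha(u)\supset\Umin_\alpha(u)$ be the set of all $f\in W_\alpha$
such that $\int f\chi=0$ for every $\chi\in C_c^\infty(\Omega_\alpha)$ that
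annihilates all slices of $u$. We say that $u$ \emph{strongly violates}
\eqref{eq:prop} if it is not in the closure of
$\widehat U_\alpha(u)\otimes_a\widehat U_\ac(u)$.

\begin{lemma}\label{lem:hat}
\begin{itemize}
\item[(a)] If a truncation $u_r$ of an ambient SVD of $u\in W$ belongs to $W$,
then it belongs to $\widehat U_\alpha(u)\otimes_a\widehat U_\ac(u)$.
\item[(b)] For $u$ as in Lemma \ref{lem:sep}, every $f\in\widehat U_\alpha(u)$
has the form $\sum\xi_if_i$. The sequence $\xi$ satisfies every finite linear
relation that holds for all columns of $(u_{ij})$. The same is true for
$\widehat U_\ac(u)$ and the rows.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The distributions $\phi_1,\dots,\phi_r$ are linearly independent. So each
$\psi_i$ with $i\le r$ is a slice of $u_r$ and belongs to $W_\alpha$. If $\chi$
annihilates the slices of $u$, then $\sum_i\sigma_i\ip{\psi_i}{\chi}\phi_i=0$
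in $B$. Hence $\ip{\psi_i}{\chi}=0$ for all $i$. The argument for $\phi_i$ is
symmetric.

(b) Put $\chi_i=f_i/\|f_i\|_{L^2}^2$ and $\xi_i=\int f\chi_i$. For any test
function $\chi$, the test function $\chi-\sum_i(\int\chi f_i)\chi_i$
annihilates every $f_i$, hence the slices, hence $f$. Thus $f=\sum\xi_if_i$. If
a finite relation with coefficients $c_i$ holds for all columns, then
$\sum c_i\chi_i$ annihilates the slices. Therefore $\sum c_i\xi_i=0$.
\end{proof}

\subsection{Spaces That Violate (K)}
A \emph{profile} on $\R^\alpha$ is a maximum of finitely many affine functions
$a\mapsto\lambda\cdot a+\gamma$, where all entries of $\lambda$ are positive.
Profiles describe how the norms of derivatives of a bump function can grow. The
next lemma extracts from $P$ the inequalities we need.

\begin{lemma}\label{lem:geo}
If \eqref{eq:K} fails, there are $\delta>0$, profiles $x^+,x^-$ on $\R^\alpha$
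and profiles $y^+,y^-$ on $\R^\ac$ such that
\begin{align}
\max_{(a,b)\in\mc N}\big(x^\pm(a)+y^\pm(b)\big)&\le-\delta,\label{eq:same}\\
\max_{(a,b)\in\mc N}\big(s\,x^\pm(a)+t\,y^\mp(b)\big)&\ge\delta(s+t)
\qquad\text{for all }s,t\ge0.\label{eq:cross}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

\begin{example}
For $H^3\cap H^2_{\mathrm{mix}}$ on the square, the vertices of $P$ are
$(0,3)$, $(2,2)$ and $(3,0)$. Take
\[
x^+(a)=y^-(a)=8a-15,\qquad x^-(a)=y^+(a)=\max(4a-11,\,16a-35).
\]
The sums in \eqref{eq:same} equal $-2$ at all three vertices. For the pair
$x^+,y^-$, inequality \eqref{eq:cross} with $\delta=1$ follows by evaluating at
$(2,2)$. For the pair $x^-,y^+$ it follows by averaging over the other two
vertices.
\end{example}

\begin{proposition}\label{prop:mix}
Let $1\le p<\infty$ and suppose that \eqref{eq:K} fails. Then some $u\in W$
violates \eqref{eq:prop} for $\{\alpha,\ac\}$. If $d=2$, then some $u\in W$
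violates it strongly.
\end{proposition}
\begin{proof}
\textbf{I.} Fix a nonzero function in $C_c^\infty(\Omega_\alpha)$. None of its
derivatives vanishes identically. Let $\lambda\cdot a+\gamma$ be an affine
piece of a profile and let $n\in\N_0$. Shrink the function by the factor
$ce^{-n\lambda_j}$ in the $j$-th variable, and rescale it to have $L^p$-norm
$e^{n\gamma}$. The result has derivatives of norm
$\sim e^{n(\lambda\cdot a+\gamma)}$ for $a\in\mc N_\alpha$.

The widths in any one variable are summable over $n$. So for small $c$ we can
translate all these functions, for finitely many profiles, to disjoint supports
that accumulate only at the boundary. Summing over the pieces of each profile,
we obtain bump systems $(f_t)_{t\in\Z}$ and $(g_t)_{t\in\Z}$ with
\[
\|\partial^af_t\|_{L^p}\sim e^{|t|x^\pm(a)},\qquad
\|\partial^bg_t\|_{L^p}\sim e^{|t|y^\pm(b)} .
\]
Here the sign is $+$ for $t\ge1$ and $-$ for $t\le0$.

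\textbf{II.} Let $\varepsilon_t=1$ for $t\ge1$ and $\varepsilon_t=0$ otherwise.
We set
\begin{equation}\label{eq:flow}
u=\sum_{t\in\Z}f_t\otimes(g_t-g_{t+1}),\qquad
w_{st}=\varepsilon_s-\varepsilon_t .
\end{equation}
By \eqref{eq:same}, $\omega_{st}\lesssim e^{-\delta|t|}$ for $|s-t|\le1$. By
\eqref{eq:cross}, $\omega_{st}\gtrsim e^{\delta(|s|+|t|)}$ whenever
$w_{st}\ne0$. This gives (i) of Lemma \ref{lem:sep}. For $\xi,\eta\in\ell^1$ we
have
\begin{equation}\label{eq:zerosum}
\sum_{s,t}w_{st}\xi_s\eta_t
=\sum_s\varepsilon_s\xi_s\sum_t\eta_t-\sum_s\xi_s\sum_t\varepsilon_t\eta_t .
\end{equation}
All rows and columns of $u$ sum to zero, so (ii) holds. Finally,
$\sum w_{st}u_{st}=\sum_t(\varepsilon_{t+1}-\varepsilon_t)=1$. This proves the
first claim.

\textbf{III.} Let $d=2$. Let $a^*$ and $b^*$ be the largest values of the two
coordinates on $\mc N$. Then $(a^*,b^*)\notin\mc N$, since otherwise $P$ would
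have a single vertex and \eqref{eq:K} would hold. In step I we include further
bumps $\tilde f_n$ and $\tilde g_n$, $n\ge0$, with the profiles
\[
\tilde x(a)=K(a-a^*),\qquad \tilde y(b)=K(b-b^*).
\]
By \eqref{eq:cross} we have $x^\pm(a^*)\ge\delta$. So \eqref{eq:same} gives
$y^\pm(b)<0$ whenever $(a^*,b)\in\mc N$. Hence $\tilde x+y^\pm<0$ on $\mc N$ if
$K$ is large. In the same way $x^\pm+\tilde y<0$ on $\mc N$, and also
$\tilde x+\tilde y<0$ there. Therefore
\[
\tilde u=u+\sum_{n\ge0}\Big(\tilde f_n\otimes(g_{-n}-g_{n+1})
+(f_n-f_{-n-1})\otimes\tilde g_n+\tilde f_n\otimes\tilde g_n\Big)\in W .
\]
We extend $w$ by zero to the new indices, so that $L(\tilde u)=1$.

In the coefficient matrix of $\tilde u$, the row of $\tilde f_n$ is the sum of
the rows of the $f_t$ with $|t|\le n$. Indeed, both equal
$g_{-n}-g_{n+1}+\tilde g_n$. Similarly, the column of $\tilde g_n$ and the sum
of the columns of the $g_t$ with $|t|\le n$ both equal
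$f_n-f_{-n-1}+\tilde f_n$. By Lemma \ref{lem:hat}(b), every
$f\in\widehat U_1(\tilde u)$ has the form
\[
f=\sum_t\xi_tf_t+\sum_n\tilde\xi_n\tilde f_n,\qquad
\tilde\xi_n=\sum_{|t|\le n}\xi_t .
\]
Since $\|f_t\|_{W_1}\gtrsim e^{\delta|t|}$, we have $\xi\in\ell^1$. Since
$\|\tilde f_n\|_{W_1}\sim1$, we have $\tilde\xi_n\to0$. Thus $\sum\xi_t=0$. The
same holds in the second variable. By \eqref{eq:zerosum}, $L$ vanishes on
$\widehat U_1(\tilde u)\otimes_a\widehat U_2(\tilde u)$.
\end{proof}

\section{Counterexamples for $p\ne2$}\label{sec:lp}

For $p\ne2$ the $\ell^p$-norm of a matrix depends on the orthonormal bases in
which it is written. We construct an operator $\Lambda$ whose diagonal sums in
two bases differ. We then join these bases by two paths. Neighbours on a path
are related by sparse matrices, while $\Lambda$ has uniformly small entries
between the two paths.

\subsection{A Cycle of Bases}
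Let $E_l=(\R^2)^{\otimes l}$ for $l\ge0$, and let $E$ be the algebraic
orthogonal sum of the $E_l$. Let $\Lambda$ act on $E_l$ as multiplication by
$(-2)^{-l}$. We identify
\[
E_l\oplus E_{l+1}=E_l\otimes(\R\oplus\R^2)=E_l\otimes\R^3 .
\]
On this space $\Lambda=(-2)^{-l}\id\otimes\Gamma$, where
$\Gamma=\operatorname{diag}(1,-\frac12,-\frac12)$. Fix an orthonormal basis
$q_1,q_2,q_3$ of $\R^3$ whose first coordinates all equal $3^{-1/2}$. Then
$\ip{q_c}{\Gamma q_c}=0$ for $c=1,2,3$.

We also need the following known fact \cite{CS,CCKS}. The space $E_4=\R^{16}$
has orthonormal bases $\mc O_1,\dots,\mc O_8$ such that $|\ip o{o'}|=1/4$
whenever $o$ and $o'$ are taken from two different ones.

Fix an integer $T\ge2$. Let $\pi\in\{0,1\}$, $z\in\{7,8\}$ and
$\tau\in\{0,\dots,T\}$. We define $\mc B(\pi,z,\tau)$ as the set of all vectors
\[
o_1\otimes\cdots\otimes o_{\lfloor l/4\rfloor}\otimes e_0\otimes q_c
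\in E_l\oplus E_{l+1},\qquad l\equiv\pi\ (\mathrm{mod}\ 2),\quad c\in\{1,2,3\}.
\]
Here $e_0$ is a standard basis vector of $E_{l\bmod4}$, and
\[
o_j\in\mc O_z\ \text{ if }(j\bmod T)<\tau,\qquad
o_j\in\mc O_{c+3\pi}\ \text{ otherwise}.
\]
We call $l$ the \emph{level} of the vector. For $\pi=1$ we add the unit vector
of $E_0$ and give it level $0$.

Each $\mc B(\pi,z,\tau)$ is an orthonormal basis of $E$ with $O(2^l)$ vectors
of level $l$. The basis $\mc B^\pi=\mc B(\pi,z,0)$ does not depend on $z$. If
the levels of $e$ and $e'$ differ by more than one, then
$\ip e{e'}=\ip e{\Lambda e'}=0$.

\begin{lemma}\label{lem:bases}
Let $l$ denote the level of $e$.
\begin{itemize}
\item[(a)] $\sum_{e\in\mc B^\pi}\ip e{\Lambda e}=\pi$, and at most one term is
nonzero.
\item[(b)] If $e\in\mc B(\pi,7,\tau)$ and $e'\in\mc B(\pi',8,\tau')$, then
$|\ip e{\Lambda e'}|\lesssim2^{-3l/2}$.
\item[(c)] Consider the two bases $\mc B(\pi,z,\tau)$ and
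$\mc B(\pi,z,\tau+1)$, or the two bases $\mc B(0,z,T)$ and $\mc B(1,z,T)$. A
vector $e$ of either one is orthogonal to all but $O(2^{l/T})$ vectors of the
other.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\ip{q_c}{\Gamma q_c}=0$, only the unit vector of $E_0$ contributes.

(b) We may assume that the levels $l,l'$ are positive and differ by at most
one. Let $c,c'$ be the indices of the last factors. If $(c,\pi)=(c',\pi')$,
then $l=l'$, and the entry contains the factor $\ip{q_c}{\Gamma q_c}=0$.
Otherwise the sets $\{7,c+3\pi\}$ and $\{8,c'+3\pi'\}$ are disjoint, so
$|\ip{o_j}{o_j'}|=1/4$ for all $j\le J=\lfloor\min(l,l')/4\rfloor$. On
$\bigoplus_{i\ge4J}E_i=E_4^{\otimes J}\otimes E$ we have
$\Lambda=16^{-J}\id\otimes\Lambda$. Hence
$|\ip e{\Lambda e'}|\le4^{-J}16^{-J}\lesssim2^{-3l/2}$.

(c) In the first case, non-orthogonal vectors agree in $l$, $c$ and $e_0$, and
in all $o_j$ with $j\not\equiv\tau\pmod T$. This leaves at most
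$16^{l/(4T)+1}$ choices. In the second case all $o_j$ come from $\mc O_z$.
Non-orthogonal vectors then have levels within one of each other and share the
first $\lfloor(l-1)/4\rfloor$ factors. This leaves a bounded number of choices.
\end{proof}

\subsection{Matrices}
In both cases below, rows and columns are indexed by pairs $i=(t,e)$ with $e$
in a basis $\mc B_t$. The level of $i$ is the level of $e$. A sequence $\xi$ is
called \emph{balanced} if
\[
\sum_{(t,e)}\xi_{(t,e)}\ip ev=0\qquad\text{for all }v\in E .
\]
These are finite linear relations. A superscript $(l)$ restricts a matrix to
the rows of level $l$, and a sequence to the entries of level $l$.

\begin{lemma}\label{lem:mat}
Let $1\le p<\infty$ and $p\ne2$. Put $\kappa=1/p+\theta/T$ for $p<2$ and
$\kappa=2/p-3/2$ for $p>2$. There are matrices $\mathbf u=(u_{ij})$ and
$\mathbf w=(w_{ij})$ with the following properties.
\begin{itemize}
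\item[(a)] Their entries vanish unless the levels of $i$ and $j$ differ by at
most one.
\item[(b)] The rows and columns of $\mathbf u$ are balanced, and
$\sum w_{ij}\xi_i\eta_j=0$ for all finitely supported balanced $\xi,\eta$.
\item[(c)] $\sum w_{ij}u_{ij}=-1$.
\item[(d)] $\|\mathbf u^{(l)}\|_{\ell^p}\lesssim2^{\kappa l}$ and
$\|\mathbf w^{(l)}\|_{\ell^{p'}}\lesssim2^{-(\kappa+\theta-\theta/T)l}$.
\end{itemize}
\end{lemma}
\begin{proof}
Property (a) will be clear from the definitions.

\textbf{I.} Let $p<2$. Let $\mc B_t$, $t\in\Z/(4T+4)\Z$, run through the cycle
\begin{align*}
&\mc B(0,7,0),\dots,\mc B(0,7,T),\ \mc B(1,7,T),\dots,\mc B(1,7,0),\\
&\mc B(1,8,0),\dots,\mc B(1,8,T),\ \mc B(0,8,T),\dots,\mc B(0,8,0).
\end{align*}
Put $\varepsilon_t=1$ on the first line and $\varepsilon_t=0$ on the second. In
analogy with \eqref{eq:flow}, define
\[
u_{(t,e),(t',e')}=(\delta_{t',t}-\delta_{t',t+1})\ip e{e'},\qquad
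w_{(t,e),(t',e')}=(\varepsilon_t-\varepsilon_{t'})\ip e{\Lambda e'} .
\]
For the column $(t',e')$ we get $\sum_{(t,e)}u_{(t,e),(t',e')}\,e=e'-e'=0$. The
rows are balanced for the same reason. For finitely supported $\xi,\eta$,
\[
\sum w_{ij}\xi_i\eta_j
=\Big\langle\sum\varepsilon_t\xi_{(t,e)}e,\ \Lambda\sum\eta_{(t',e')}e'
\Big\rangle
-\Big\langle\sum\xi_{(t,e)}e,\ \Lambda\sum\varepsilon_{t'}\eta_{(t',e')}e'
\Big\rangle .
\]
This vanishes for balanced sequences, which proves (b).

Only the two steps at which $\varepsilon_t$ changes contribute to (c). At these
steps $\mc B_t=\mc B_{t+1}$ is $\mc B^1$ or $\mc B^0$. By Lemma
\ref{lem:bases}(a), their contributions are $-1$ and $0$.

A row of $\mathbf u$ of level $l$ has $\ell^2$-norm $\sqrt2$. By Lemma
\ref{lem:bases}(c) it has $O(2^{l/T})$ nonzero entries. Its $\ell^p$-norm is
therefore $O(2^{l\theta/T})$, and there are $O(2^l)$ such rows. This gives the
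first bound in (d). The matrix $\mathbf w^{(l)}$ has $O(4^l)$ nonzero entries,
each of size $O(2^{-3l/2})$ by Lemma \ref{lem:bases}(b). Since
$2/p'-3/2=-(\kappa+\theta-\theta/T)$, the second bound follows.

\textbf{II.} Let $p>2$. Take $t\in\{0,1\}$ and $\mc B_t=\mc B^t$, and define
\[
u_{(t,e),(t',e')}=(-1)^{t+t'}\ip e{\Lambda e'},\qquad
w_{(t,e),(t',e')}=(-1)^t\delta_{t,t'}\delta_{e,e'} .
\]
Rows and columns are balanced, because $\Lambda e'-\Lambda e'=0$. For finitely
supported $\xi$, write $\xi^t=\sum_e\xi_{(t,e)}e$. If $\xi$ and $\eta$ are
balanced, then $\xi^1=-\xi^0$ and $\eta^1=-\eta^0$. So
$\sum w_{ij}\xi_i\eta_j=\ip{\xi^0}{\eta^0}-\ip{\xi^1}{\eta^1}=0$, which is (b).
Property (c) is Lemma \ref{lem:bases}(a). Lemma \ref{lem:bases}(b) with
$\tau=\tau'=0$ gives $\|\mathbf u^{(l)}\|_{\ell^p}\lesssim2^{(2/p-3/2)l}$.
Finally, $\|\mathbf w^{(l)}\|_{\ell^{p'}}\lesssim2^{l/p'}$ and
$1/p'=-(\kappa+\theta)$.
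\end{proof}

\subsection{Functions}
We now realize the matrices in $W$.

\begin{proposition}\label{prop:lp}
Let $1\le p<\infty$ and $p\ne2$. Put $k=\max_{n\in\mc N}|n|$ and
$m=\min(\#\alpha,\#\ac)$.
\begin{itemize}
\item[(a)] Some $u\in W$ violates \eqref{eq:prop} for $\{\alpha,\ac\}$.
\item[(b)] If $p>1$ and $k\le s<k+m\theta$, there is such a $u$ in
$H^{s,p}(\Omega)$.
\item[(c)] If $p>1$, some $u\in W$ violates \eqref{eq:prop} strongly.
\end{itemize}
\end{proposition}
\begin{proof}
Let $0<\delta<\theta-\theta/T$ and $h_l=c(l+1)^{-2}2^{-l/m}$. Consider the slab
in $\Omega_\alpha$ where the first variable lies between $1/(l+2)$ and
$1/(l+1)$. For small $c$ it contains a separate cube of side $h_l$ for every
index of level $l$. The same holds in $\Omega_\ac$.

In each of these cubes we place a scaled copy of a fixed test function. For
indices of level $l$ we normalize by
\[
\|f_i\|_{L^p}=h_l^k\,2^{-(\kappa+\delta)l},\qquad\|g_j\|_{L^p}=1 .
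\]
Since $h_{l+1}\sim h_l$, we obtain
\begin{equation}\label{eq:omega}
\omega_{ij}\sim2^{-(\kappa+\delta)l}\quad\text{if $i$ has level $l$ and $j$ has
level $l$ or $l\pm1$}.
\end{equation}

(a) By Lemma \ref{lem:mat}(d), the level-$l$ part of $(\omega_{ij}u_{ij})$ has
$\ell^p$-norm $O(2^{-\delta l})$. The level-$l$ part of $(w_{ij}/\omega_{ij})$
has $\ell^{p'}$-norm $O(2^{(\delta-\theta+\theta/T)l})$. Both bounds are
summable, so Lemma \ref{lem:sep} applies.

(b) Let $u^{(l)}$ be the part of $u$ that comes from $\mathbf u^{(l)}$. For
each fixed $j\in\N_0$ we have
$\|u^{(l)}\|_{W^{j,p}(\R^d)}\lesssim h_l^{k-j}2^{-\delta l}$. By interpolation,
\[
\|u^{(l)}\|_{H^{s,p}}\lesssim h_l^{k-s}2^{-\delta l}
\lesssim(l+1)^{2(s-k)}\,2^{((s-k)/m-\delta)l}.
\]
This is summable if we choose $T$ and $\delta$ with
$(s-k)/m<\delta<\theta-\theta/T$.

(c) If $p<2$, choose $T$ large and $\delta$ small so that $\kappa+\delta<1$.
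Let $f\in\widehat U_\alpha(u)$ and $g\in\widehat U_\ac(u)$. By Lemma
\ref{lem:hat}(b), their coefficient sequences $\xi$ and $\eta$ are balanced.
Since $f\otimes g\in W_0$, \eqref{eq:omega} gives
\[
\|\xi^{(l)}\|_{\ell^p}\|\eta^{(l')}\|_{\ell^p}\lesssim2^{(\kappa+\delta)l},
\qquad|l-l'|\le1 .
\]

Fix $J\ge1$. For each $t$, project the formal sum $\sum_e\xi_{(t,e)}e$ onto
$E_0\oplus\dots\oplus E_J$ and expand the result in $\mc B_t$. This gives a
finitely supported balanced sequence. It agrees with $\xi$ below level $J$ and
vanishes above level $J$. On level $J$ its $\ell^2$-norm is at most that of
$\xi^{(J)}$. Do the same with $\eta$.

By Lemma \ref{lem:mat}(b), $\mathbf w$ vanishes on the two truncated sequences.
So the sum of $w_{ij}\xi_i\eta_j$ over all indices of level below $J$ is, up to
sign, the contribution of the three blocks with levels $(J,J)$, $(J,J-1)$ and
$(J-1,J)$.

For $p<2$ these blocks of $\mathbf w$ have spectral norm $O(2^{-J})$, and
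$\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$. They contribute
$O(2^{(\kappa+\delta-1)J})$. For $p>2$ the spectral norm is at most $1$, and
$\|\cdot\|_{\ell^2}\lesssim2^{\theta J}\|\cdot\|_{\ell^p}$ on these levels.
They contribute $O(2^{(2\theta+\kappa+\delta)J})=O(2^{(\delta-1/2)J})$. In both
cases the bound tends to zero as $J\to\infty$. Hence $L(f\otimes g)=0$, while
$L(u)=-1$.
\end{proof}

The main results now follow. We use that for $\beta\subset D$ the map
$v\mapsto v\otimes1$ is an isometry from $W_\beta$ into $W$.

\begin{proof}[Proof of Theorem \ref{thm:class}]
Sufficiency is Proposition \ref{prop:pos}. Necessity follows from Propositions
\ref{prop:mix} and \ref{prop:lp}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svd}]
List the vertices of $P$ as $(a_1,b_1),\dots,(a_r,b_r)$ with $a_i$ increasing
and $b_i$ decreasing. Then $P_1\times\{b_i\}\subset P$ only for $i=r$, and
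$\{a_i\}\times P_2\subset P$ only for $i=1$. Thus \eqref{eq:K} means $r\le2$.
The first claim is Proposition \ref{prop:pos}. The second follows from
Propositions \ref{prop:mix} and \ref{prop:lp}(c) and Lemma \ref{lem:hat}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Sufficiency is Proposition \ref{prop:suff}. If $k\le s<k+m\theta$, then
$p\ne2$. Let $v$ be the function of Proposition \ref{prop:lp}(b) for the groups
$\alpha_{M-1}$ and $\alpha_M$, and put $u=v\otimes1$. The minimal subspaces of
$u$ for these two groups are those of $v$. The others consist of constants. So
$u$ violates \eqref{eq:prop}.
\end{proof}

\section{Hierarchical Formats}\label{sec:tree}

A dimension tree has root $D$, and its leaves are the singletons. Every inner
node $\beta$ is partitioned by its set of sons $S(\beta)$, which has at least
two elements \cite{HB,FHN}. Put $\Umin_D(u)=\operatorname{span}\{u\}$. We call
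$W$ \emph{nested} along the tree if, for all $u\in W$ and all inner nodes
$\beta$,
\begin{equation}\label{eq:nest}
\Umin_\beta(u)\subset
\overline{{}_a\!\!\bigotimes_{\alpha\in S(\beta)}\Umin_\alpha(u)}
^{\,\|\cdot\|_{W_\beta}} .
\end{equation}
For algebraic tensors this inclusion is the basis of the hierarchical
representation. Since the tensor product is continuous, nestedness along any
one tree implies \eqref{eq:prop} for the partition into singletons.

\begin{corollary}\label{cor:tree}
Let $1\le p<\infty$.
\begin{itemize}
\item[(a)] $W$ is nested along a binary tree if and only if $p=2$ and, at every
inner node $\beta$, the polyhedron $P_\beta$ satisfies \eqref{eq:K} for the two
sons of $\beta$.
\item[(b)] $W$ is nested along all trees if and only if $p=2$ and \eqref{eq:K}
holds for every $\emptyset\ne\alpha\subsetneq D$.
\end{itemize}
\end{corollary}
\begin{proof}
A slice $v\in W_\beta$ of $u$ satisfies
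$\Umin_\alpha(v)\subset\Umin_\alpha(u)$ for $\alpha\subsetneq\beta$.
Conversely, every $v\in W_\beta$ spans $\Umin_\beta(v\otimes1)$, and
$\Umin_\alpha(v\otimes1)=\Umin_\alpha(v)$. So \eqref{eq:nest} holds for all
$u\in W$ if and only if \eqref{eq:prop} holds throughout $W_\beta$ for the
partition $S(\beta)$. Now (a) follows from Theorem \ref{thm:class}.

The conditions in (b) are necessary, since every $\alpha$ is a son of the root
in some binary tree. Suppose they hold, and let
$\emptyset\ne\alpha\subsetneq\beta$. Theorem \ref{thm:class}, applied to
$v\otimes1$, shows that every $v\in W_\beta$ satisfies \eqref{eq:prop} for
$\{\alpha,\beta\setminus\alpha\}$. Hence $W$ is nested along all binary trees.
Every tree can be refined to a binary one, and \eqref{eq:nest} passes to the
coarser tree by continuity of the tensor product.
\end{proof}

In the two examples below, $p=2$ and $\mathbf e_j$ is the $j$-th unit vector.

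\begin{example}
Suppose $\mc N$ is generated by the points $n+k_j\mathbf e_j$, $j\in D$, with
$n\in\N_0^d$ and $k_j\in\N_0$. This includes $H^k$, the anisotropic spaces and
$H^k_{\mathrm{mix}}$. A vertex $(a,b)=n+k_j\mathbf e_j$ with $j\in\alpha$ has
the smallest $\ac$-part among all vertices. So $P_\alpha\times\{b\}\subset P$.
The case $j\notin\alpha$ is symmetric. These spaces are therefore nested along
all trees.
\end{example}

\begin{example}
Let $\mc N=\{n\in\{0,1\}^d:|n|\le2\}$. This defines the completion of the space
$\mathbb V$ introduced in \cite[Section 3.1]{AN2}. The vertices are
$\mathbf e_i+\mathbf e_j$ with $i\ne j$. If $\alpha$ is a singleton, the
vertices with $a=1$ satisfy the first alternative in \eqref{eq:K}, and those
with $a=0$ satisfy the second. If both groups have at least two elements, a
vertex with $i\in\alpha$ and $j\notin\alpha$ satisfies neither, since $P$
contains no point with coordinate sum $3$.

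The projections $\mc N_\beta$ have the same form as $\mc N$. Hence this space
is nested along a binary tree if and only if every inner node has a leaf among
its sons. The Tucker property always holds. However, the phenomenon that Ali
and Nouy expected in $H^1$ does occur here, for $d=4$ and $\alpha=\{1,2\}$.
\end{example}

\section{Conclusion}\label{sec:concl}

A function in $H^k$ can always be recovered from its minimal subspaces, in
every tree-based format and without additional regularity. For two groups of
variables, this persists exactly in the Hilbert spaces that satisfy
\eqref{eq:K}, and there a suitable SVD converges. In two variables and for
$1<p<\infty$, every other space contains a function on which all ambient SVDs
fail. For $W^{k,p}$ with $1<p<\infty$, the obstruction disappears after
precisely $m|1/2-1/p|$ further derivatives.

We have not classified the general Hilbert spaces for partitions into three or
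more groups. Corollary \ref{cor:tree} gives a sufficient condition, and
restriction to two of the groups gives a necessary one. These do not coincide.
For the vertices $(2,1,0)$, $(0,2,1)$ and $(1,0,2)$, every projection to two
variables satisfies \eqref{eq:K}, but no splitting of the three variables does.
We do not know whether the Tucker property holds in this space. We also leave
open how much additional smoothness restores \eqref{eq:prop} when \eqref{eq:K}
fails.

\appendix
\section{Proof of Lemma \ref{lem:geo}}\label{sec:app}

\begin{proof}
Until step III we allow profiles with non-negative slopes. We write
\[
P(\cdot,b)=\{a:(a,b)\in P\},\qquad P(a,\cdot)=\{b:(a,b)\in P\}.
\]
The recession cone of $P$ is the negative orthant. Hence
$P=\{(a,b):Fa+Gb\le c\}$ for matrices $F,G$ with non-negative entries. Every
nonempty fibre is the sum of a polytope and the negative orthant.

Let $\mu$ and $\nu$ be finitely supported probability measures on $P$. We write
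$\mu\rhd\nu$ if there are profiles $x,y$ with
\[
x(a)+y(b)\le0\ \text{ on }P,\qquad\int x(a)\,d\mu+\int y(b)\,d\nu>0 .
\]
We shall find $\mu,\nu$ with $\mu\rhd\nu$ and $\nu\rhd\mu$.

\textbf{I.} Let $\mu$ be the point mass at $(a,b)\in P$, and let $\nu$ have
masses $t_i$ at the points $(a_i,b_i)\in P$. We claim that
\begin{equation}\label{eq:crit}
a\notin\sum_it_iP(\cdot,b_i)\ \Longrightarrow\ \mu\rhd\nu,\qquad
b\notin\sum_it_iP(a_i,\cdot)\ \Longrightarrow\ \nu\rhd\mu .
\end{equation}
By symmetry it suffices to prove the first implication. Separation gives a
vector $\lambda\ge0$ with
\[
\lambda\cdot a>\sum_it_ih(b_i),\qquad
h(b')=\max\{\lambda\cdot a':(a',b')\in P\}.
\]
By linear programming duality, $h(b')=\min_z z\cdot(c-Gb')$ for $b'\in P_\ac$.
Here $z$ ranges over the finitely many vertices of
$\{z\ge0:F^{\mathsf T}z=\lambda\}$. So $-h$ agrees on $P_\ac$ with a profile
$y$. Together with $x(a')=\lambda\cdot a'$, this proves \eqref{eq:crit}.

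\textbf{II.} Suppose first that there are $(a,b),(a',b')\in P$ with
$(a,b')\notin P$ and $(a',b)\notin P$. By \eqref{eq:crit}, the two point masses
satisfy $\mu\rhd\nu$ and $\nu\rhd\mu$.

Otherwise the fibres $P(a,\cdot)$ are totally ordered by inclusion, and so are
the fibres $P(\cdot,b)$. Choose $a_1\in\mc N_\alpha$ with the smallest fibre,
and choose $b_1\in P(a_1,\cdot)$. Then
$\mc N_\alpha\times P(a_1,\cdot)\subset P$. Choose $(a_0,b_0)\in P$ in the
symmetric way. Since $P$ is convex and downward closed,
\begin{equation}\label{eq:rect}
P_\alpha\times P(a_1,\cdot)\subset P,\qquad
P(\cdot,b_0)\times P_\ac\subset P .
\end{equation}

Let $(a,b)$ be a vertex that violates \eqref{eq:K}. By \eqref{eq:rect} we have
$b\notin P(a_1,\cdot)$ and $a\notin P(\cdot,b_0)$. Consider the sets
\begin{align*}
I&=\{t\in[0,1]:a\in tP(\cdot,b_1)+(1-t)P(\cdot,b_0)\},\\
I'&=\{t\in[0,1]:b\in tP(a_1,\cdot)+(1-t)P(a_0,\cdot)\}.
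\end{align*}
They are closed, because each fibre is a compact set plus the negative orthant.
Moreover $0\notin I$ and $1\notin I'$.

Suppose $t\in I\cap I'$. Then $0<t<1$, and $(a,b)$ is a proper convex
combination of a point of $P_\alpha\times P(a_1,\cdot)$ and a point of
$P(\cdot,b_0)\times P_\ac$. Both points lie in $P$ by \eqref{eq:rect}. As
$(a,b)$ is a vertex, both equal $(a,b)$. This contradicts
$b\notin P(a_1,\cdot)$.

So $I$ and $I'$ are disjoint, closed, proper subsets of $[0,1]$. By
connectedness there is a $t\in[0,1]$ outside both. Let $\mu$ be the point mass
at $(a,b)$, and let $\nu$ have mass $t$ at $(a_1,b_1)$ and mass $1-t$ at
$(a_0,b_0)$. By \eqref{eq:crit}, $\mu\rhd\nu$ and $\nu\rhd\mu$.

\textbf{III.} Let $x^+,y^+$ be profiles for $\mu\rhd\nu$, and let $x^-,y^-$ be
profiles for $\nu\rhd\mu$. By moving a constant from $x^\pm$ to $y^\pm$ we can
make all four integrals
\[
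\int x^+d\mu,\quad\int y^+d\nu,\quad\int x^-d\nu,\quad\int y^-d\mu
\]
positive. Fix $C>\max_{n\in\mc N}|n|$. Add $\epsilon(\sum_ja_j-C)$ to $x^\pm$
and $\epsilon(\sum_jb_j-C)$ to $y^\pm$. For small $\epsilon>0$ the four
integrals remain positive, all slopes become positive, and $x^\pm+y^\pm<0$ on
$\mc N$. So there is a $\delta>0$ such that \eqref{eq:same} holds and all four
integrals are at least $\delta$.

For $s,t\ge0$ the function $sx^++ty^-$ is convex and non-decreasing. Its
maximum over $\mc N$ therefore equals its supremum over $P$. This is at least
its mean with respect to $\mu$, and hence at least $\delta(s+t)$. The same
argument with $\nu$ applies to $sx^-+ty^+$. This proves \eqref{eq:cross}.
\end{proof}

\end{document}
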